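# Trading Recording Sites for Replicates in Single-Cell Lineage Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact reconstruction of a cell lineage from CRISPR-Cas9 edits calls for more recording sites than current systems provide. If the lineage is the same in every individual, one can repeat the experiment instead, but cells of the same type cannot be matched between replicates. We ask how many sites such replicates save in the worst case. We use the model of Wang, Zhang, Khodaverdian and Yosef, with at most $n$ cells, at most $n^\gamma$ cells per type, mutation rate $\lambda$, edge lengths in $[\ell,u]$, collision probability $q$ and no missing data. When $qu^2=o(\ell)$, and under scaling conditions on $\ell$ and $u$, we determine the answer to first order. One replicate needs $k^*=e^\lambda\ln n/(\lambda\ell)$ sites. Any fixed number $R\ge2$ of replicates needs $(\gamma/2+(1-\gamma)/R)\,k^*$ sites, and a polynomial time algorithm attains this. For $\gamma>0$, going a constant factor below $\gamma k^*/2$ requires $\exp(n^{\Omega(1)})$ replicates. In particular, for cells of a single type, the second replicate halves the requirement and $\exp(n^{o(1)})$ further replicates save nothing more to first order.

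## Introduction

In CRISPR-Cas9 lineage tracing, a founder cell carries $k$ recording sites. These acquire permanent, heritable edits as the cell's descendants divide. Wang, Zhang, Khodaverdian and Yosef [1] proved that $O(\log n/\ell^2)$ sites suffice to recover a tree with $n$ leaves and minimum edge length $\ell$. They also showed that $O(\log n/\ell)$ sites suffice when edges are short or homoplasy is rare. Their simulations indicate that the tens of sites now available fall far short, and they call for recorders with many more.

Some lineages offer another resource. The somatic lineage of *C. elegans* is essentially identical in every animal [2], so the experiment can be repeated on the same tree. If every cell could be recognized in every animal, $R$ replicates with $k$ sites would amount to one experiment with $Rk$ sites. However, edits arise independently in different animals, and expression profiles distinguish cell types rather than individual cells. This raises our question: **to what extent can unmatched replicates replace recording sites?**

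To our knowledge this question has not been studied theoretically. The guarantees in [1], and the later guarantees for Neighbor-Joining [3], concern a single experiment. So do the homoplasy-free bounds of Mossel and Steel [4], where order $\log n/\ell$ arises from the need to mark every edge. Zafar, Lin and Bar-Joseph [5] combine lineages from several individuals using expression data, without recovery guarantees. The closest mathematical work is on tree trace reconstruction [6, 7], which studies random edge contractions of trees whose children are ordered. That order is absent from a cell lineage. Phase transitions caused by unknown alignments also occur in multi-reference alignment [8], for cyclic shifts of a Gaussian signal.

We find the exact exchange rate between sites and replicates when homoplasy is rare. Our algorithm builds a partially resolved tree from each replicate and returns the *most symmetric* binary tree consistent with all of them. Matching lower bounds come from trees with many identical sublineages. We also treat trees with arbitrarily long edges, where we determine the order of the requirement but not its constant.

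| Parameter | Description |
|---|---|
| $k$, $R$ | Number of sites per replicate; number of replicates |
| $n$ | Upper bound on the number of cells |
| $s=n^{\gamma+o(1)}$ | Upper bound on the number of cells of one type |
| $\ell$, $u$ | Lower and upper bounds on edge lengths |
| $\lambda$, $q$ | Mutation rate; collision probability |
| $k^*$ | $e^\lambda\ln n/(\lambda\ell)$ |

Table 1: Main variables.

## Problem Setup and Model Assumptions

### Generative Process

A tree $\mathcal T$ has a root at depth $0$, joined by a stem edge to the first division. Each division has two children, and all leaves have depth $1$. An edge between two divisions is *inner*. Each leaf has a type. We consider all trees with at most $n$ leaves, at most $s$ leaves of each type, and all edge lengths in $[\ell,u]$.

Sites evolve independently as in [1]. A site starts in state $0$ and is edited at rate $\lambda$. An edit produces state $j\in\{1,\dots,m\}$ with probability $q_j>0$, and is permanent. Put $q=\sum_jq_j^2$. Equivalently, each pair of a site and an edge of length $t$ independently carries a *latent edit* with probability $1-e^{-\lambda t}$, with a label drawn from $(q_j)$. A vertex shows the label of the highest latent edit above it.

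A *replicate* is the multiset of pairs (type, states at the $k$ sites) over all leaves. Replicates are independent, and there is no missing data. The goal is the *shape* of $\mathcal T$: its unordered rooted binary tree with types on the leaves, up to isomorphism. Let $k_R$ be the least $k$ for which some estimator, given $R$ replicates, finds the shape with probability at least $0.9$ for every tree in the class.

Asymptotic statements have $n\to\infty$ with $\lambda$ fixed, $\ell\le 1/(2\log_2n)$, and $s=n^{\gamma+o(1)}\le n$ for a fixed $\gamma\in[0,1]$. Our sharp results also assume
$$\ell=n^{-o(1)},\qquad u\le1,\qquad u\log n\to\infty,\qquad qu^2=o(\ell).\tag{H}$$
The last condition is a slightly stronger form of the two conditions under which [1] obtains $O(\log n/\ell)$. For example, (H) holds for any fixed state distribution when $\ell=1/(2\log_2n)$ and $u=(\log n)^{-2/3}$. For the same $\ell$, it holds with $u=1$ if $q=o(\ell)$.

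### Additional Definitions

Let $g(v)$ be the set of edits, meaning pairs (site, nonzero state), present at a vertex $v$. For a set $U$ of leaves, let $\hat g(U)$ be the set of edits common to all of them. We identify a vertex with its clade, so $g(v)\subseteq\hat g(v)$.

For a set $S$ of inner edges, $X/S$ denotes the shape $X$ with $S$ contracted. A binary shape $X'$ *refines* $G$ if $G\cong X'/S'$ for some $S'$. We write $(X,Y)$ for the shape whose root has subtrees $X$ and $Y$. Let $\operatorname{sym}X$ count the divisions of $X$ whose two subtrees have the same shape. A *$\rho$-random* set contains each inner edge independently with probability $\rho$.

The *overlap* of two laws is $\sum_x\min(P(x),Q(x))$. It is at least $\rho$ exactly when $P,Q\ge\rho M$ for some law $M$. We use the Bretagnolle–Huber inequality, that the overlap is at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ [9, Lemma 2.6].

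## Summary of Results

Define
$$\kappa_1=1,\qquad \kappa_R=\frac\gamma2+\frac{1-\gamma}R\quad(R\ge2).$$

**Corollary 1.** *Under (H), $k_R=(\kappa_R+o(1))k^*$ for every fixed $R$, and this is attained in time $n^{O(R)}$. If $R\to\infty$ and $\ln R\le n^{o(1)}$, then $k_R=(\gamma/2+o(1))k^*$.*

For $\gamma=0$, replicates are as good as additional sites. At the other extreme, only the second replicate helps.

**Corollary 2.** *Under (H), if all cells have the same type, then $k_1=(1+o(1))k^*$, and $k_R=(\frac12+o(1))k^*$ whenever $2\le R\le\exp(n^{o(1)})$.*

Without an upper bound on edge lengths, replicates save at most a constant factor.

**Corollary 3.** *Fix the state distribution, let $u=1$, and let $0<\varepsilon<\gamma/2$. Then $k_R=\Theta(\log n/\ell^2)$ for all $1\le R\le\exp(n^{\gamma/2-\varepsilon})$.*

These barriers are not failures of identifiability.

**Corollary 4.** *Fix $n$, $\ell$, $\lambda$ and a state distribution with $m\ge5$. Then $k_R=1$ for all sufficiently large $R$.*

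## Reconstruction by the Most Symmetric Refinement

### A Partial Tree from One Replicate

Fix constants $\kappa>\kappa'>0$ and an integer $D>1/\kappa'$. Put $k=\lceil\kappa k^*\rceil$ and $\rho=n^{-\kappa'}$. Call a set of inner edges *small* if each of its connected components has fewer than $D$ edges.

**Lemma 1** (proof in the appendix). *Assume (H). There are constants $\theta>0$ and $K\ge2D$ such that, with $\tau=\theta\ln n$, a replicate can be coupled with a $\rho$-random set $S$ so that the following hold with probability $1-o(1)$, uniformly in $\mathcal T$.*

*i) $S$ is small and contains every inner edge with fewer than $(2D+1)\tau$ edits.*

*For all incomparable vertices $x,y$, with lowest common ancestor $z$ and $\alpha=\operatorname{dist}(z,x)\ge\operatorname{dist}(z,y)$:*

*ii) If $\alpha\le Ku$, then $|\hat g(x)\cap\hat g(y)|<|g(z)|+\tau$.*

*iii) If $\alpha>Ku$, then $|\hat g(x)\cap\hat g(y)|<|g(v)|$ for every ancestor $v$ of $x$ at most $D$ edges above $x$.*

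We run the Bottom-Up Algorithm of [1] and then discard poorly supported edges.

```
procedure PartialTree(replicate)
    start with one cluster per cell
    while there is more than one cluster do
        merge two clusters U, V maximizing |ĝ(U) ∩ ĝ(V)|
    in the resulting binary tree, contract all inner edges
        along which |ĝ| increases by less than 2Dτ
```

**Lemma 2.** *If i)–iii) hold, PartialTree returns $\mathcal T/S'$ for some $S'\subseteq S$.*

**Proof:** Call an inner edge *weak* if it has fewer than $2\tau$ edits. Let $G$ be $\mathcal T$ with the weak edges contracted, and represent each vertex of $G$ by its highest vertex in $\mathcal T$. By i), a child in $G$ is at most $D$ edges of $\mathcal T$ below its parent.

For a cluster $U$, let $v(U)$ be the lowest vertex of $G$ whose clade strictly contains $U$. We show by induction that $U$ is a union of children of $v(U)$. It suffices to show that every merged pair has $v(U)=v(V)$.

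By the induction hypothesis, the clade of $v(U)$ is a union of at least two clusters. The largest available score is therefore at least $|g(v(U))|$, for every cluster $U$. Suppose $v(U)\ne v(V)$. Choose children $x\subseteq U$ of $v(U)$ and $y\subseteq V$ of $v(V)$, with lowest common ancestor $z$ in $\mathcal T$. The score of $U,V$ is at most $|\hat g(x)\cap\hat g(y)|$.

If one of $x,y$ is farther than $Ku$ from $z$, then iii) shows that this score is not maximal. Otherwise ii) bounds it by $|g(z)|+\tau$. One of $v(U),v(V)$ lies strictly below $z$, since otherwise both would be the lowest vertex of $G$ at or above $z$. The edge above that vertex is inner and not weak, so the largest score is at least $|g(z)|+2\tau$. Again $U,V$ are not merged. This completes the induction.

Thus the binary output contains every clade of $G$. Any other output clade $U$ is a union of at least two children of a vertex $v$ of $G$, and its output parent lies within $v$. Applying ii) to two of these children gives
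$$|\hat g(U)|<|g(v)|+2(D-1)\tau+\tau .$$
The parent has at least $|g(v)|$ common edits, so the edge above $U$ is contracted.

Finally, let $x$ be a vertex of $G$ whose edge to its parent $p$ in $\mathcal T$ is inner and not in $S$. Then $|\hat g(x)|\ge|g(p)|+(2D+1)\tau$. The output parent of $x$ contains a sibling of $x$ in $G$, so by ii) it has fewer than $|g(p)|+\tau$ common edits. This edge is kept. ∎

### Counting Competing Shapes

Several partial trees usually have many common refinements. The next lemma shows that a wrong refinement is unlikely to be as symmetric as the truth.

Fix $R\ge2$. For shapes $X,X'$ and a $\rho$-random set $S$ in $X$, define
$$a_X(X')=\Pr[S\text{ is small and }X'\text{ refines }X/S].$$
Put
$$r_X(X')=a_X(X')\,2^{(\operatorname{sym}X'-\operatorname{sym}X)/2}\quad(X'\ne X),\qquad r_X(X)=0 .$$
Since $X$ has $2^{\operatorname{sym}X}$ automorphisms, this is the weighting by automorphism groups familiar from the algebra of rooted trees [10]. Let $|X|$ be the number of leaves of $X$, let $s(X)$ be its largest number of leaves of one type, and put $\varphi(X)=|X|\,s(X)^{R/2-1}$.

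**Lemma 3.** *There is a constant $C=C(D,R)\ge1$ with the following property. Suppose*
$$2C^2H^4\rho\,(ns^{R/2-1})^{1/R}\le1 .$$
*If $|X|\le n$, $s(X)\le s$, and $X$ has at most $t\le H$ divisions on each root-to-leaf path, then*
$$\|r_X\|_\infty\le Ct\rho\sqrt{s(X)},\qquad \|r_X\|_R\le Ct^2\rho\,\varphi(X)^{1/R}.$$

**Proof:** We induct on $t$. For a leaf, $r_X=0$. Let $T=(X,Y)$, and put $b_X=\mathbf 1_X+r_X$. For every proper subtree $Z$ of $T$, the induction hypothesis gives
$$\|r_Z\|_\infty\le\|r_Z\|_R\le\frac1{2CH^2}.\tag{1}$$

Suppose first that no edge at the root of $T$ is in $S$. A refinement $T'=(X',Y')$ of $T/S$ must then refine the two subtrees, in one of the two orders. Since $\operatorname{sym}(X,Y)=\operatorname{sym}X+\operatorname{sym}Y+\mathbf 1[X=Y]$, we get, for $T'\ne T$,
$$r_T(T')\le\frac{b_X(X')b_Y(Y')+b_X(Y')b_Y(X')}{\sqrt{(1+\mathbf 1[X=Y])(1+\mathbf 1[X'=Y'])}}+e(T').\tag{2}$$
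Here $e$ is the contribution of the sets $S$ that contain an edge at the root.

*The term $e$.* There are $O_D(1)$ possible nonempty components of a small set at the root, and each occurs with probability at most $\rho$. Such a component leaves subtrees $X_1,\dots,X_d$ hanging below it, with $d\le D+1$. Their contractions are independent.

A refinement $T'$ is obtained by placing refinements $W_i$ of $X_i/S$ at the leaves of one of $O_D(1)$ binary trees on $\{1,\dots,d\}$. Each $T'$ arises from $O_D(1)$ tuples $(W_i)$, and
$$\operatorname{sym}T'-\operatorname{sym}T\le D+\sum_i(\operatorname{sym}W_i-\operatorname{sym}X_i).$$
Hence $\|e\|_R$ is at most a sum of $O_D(1)$ terms of the form $O_D(\rho)\prod_i\|b_{X_i}\|_R$. By (1), each factor is at most $2$. We choose $C$ so that $\|e\|_\infty\le\|e\|_R\le(C-1)\rho$.

*The quadratic term.* Substitute $b=\mathbf 1+r$ in the fraction in (2). The part free of $r$ is supported on $T'=T$ and can be dropped. The part $Q$ that is quadratic in $r$ satisfies, by (1) and induction,
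$$\|Q\|_\infty\le2\|r_X\|_\infty\|r_Y\|_\infty\le\rho\sqrt{s(T)},\qquad \|Q\|_R\le2\|r_X\|_R\|r_Y\|_R\le\rho\,\varphi(T)^{1/R}.$$

*The linear term.* Call this part $L$. Put $\beta=C(t-1)\rho$ and $\nu=C(t-1)^2\rho$.

If $X=Y$, then $L((X,W))=\sqrt2\,r_X(W)$, and $L$ vanishes elsewhere. Here $s(T)=2s(X)$ and $\varphi(T)=2^{R/2}\varphi(X)$. So $\|L\|_\infty\le\beta\sqrt{s(T)}$ and $\|L\|_R\le\nu\varphi(T)^{1/R}$.

If $X\ne Y$, then $L((X,W))=r_Y(W)$ and $L((W,Y))=r_X(W)$, except that the entries at $(X,X)$ and $(Y,Y)$ are multiplied by $\sqrt2$. These two entries vanish unless $X$ and $Y$ have the same multiset of types, in which case $s(T)=2s(X)=2s(Y)$. So again $\|L\|_\infty\le\beta\sqrt{s(T)}$. Separating the excess in these two entries gives
$$\|L\|_R\le\big(\|r_X\|_R^R+\|r_Y\|_R^R\big)^{1/R}+2(\sqrt2-1)\beta\sqrt{s(T)}\le(\nu+\beta)\varphi(T)^{1/R}.$$
We used $\varphi(X)+\varphi(Y)\le\varphi(T)$ and $s(T)^{R/2}\le\varphi(T)$.

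Adding the three terms proves both bounds, since $\beta+C\rho=Ct\rho$ and $\nu+\beta+C\rho\le Ct^2\rho$. ∎

### Combining the Replicates

We search for the most symmetric refinement by a dynamic program in the style of tree alignment [11].

A *piece* of a partial tree is a leaf, or a set of at least two children of one vertex. A piece of the second kind represents the subtree formed by joining those children. We identify a vertex with the set of all its children, and a set of one child with that child. A *split* of a piece divides its set of children into two nonempty parts, each of which is a piece.

```
procedure Combine(G_1, ..., G_R)
    abort if some vertex has more than D+1 children
    for all tuples x = (x_1, ..., x_R) of pieces with equal
            leaf counts, in increasing order of leaf count, do
        if the x_r are leaves of the same type then
            F(x) ← that leaf
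        else
            consider all choices of ordered splits (y_r, z_r) of the x_r
                for which F(y) and F(z) are defined
            F(x) ← a shape (F(y), F(z)) with largest sym
                (undefined if there is no such choice)
    return F(root_1, ..., root_R)
```

There are $O(n^R)$ tuples and $O_{D,R}(1)$ choices for each. Shapes can be compared using a dictionary of pairs of previously constructed shapes.

**Theorem 1.** *Assume (H), and fix $R\ge1$ and $\varepsilon>0$. If $k\ge(\kappa_R+\varepsilon)k^*$, an algorithm given $n,\ell,\lambda,\gamma,\varepsilon$ and $R$ replicates returns the shape of $\mathcal T$ with probability $1-o(1)$, in time $n^{O(R)}$.*

**Proof:** Take $\kappa=\kappa_R+\varepsilon$ and $\kappa'=\kappa_R+\varepsilon/2$, and use only $\lceil\kappa k^*\rceil$ sites. By Lemmas 1 and 2, with probability $1-o(1)$ the partial trees are $G_r=\mathcal T/S_r'$ with $S_r'\subseteq S_r$. Here the $S_r$ are independent $\rho$-random sets, and all are small. If $R=1$, then $n\rho\to0$, so $G_1=\mathcal T$ with probability $1-o(1)$.

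Let $R\ge2$, and write $T_v$ for the shape below $v$. Call $v$ *bad* if some $X'\ne T_v$ with $\operatorname{sym}X'\ge\operatorname{sym}T_v$ refines every $T_v/S_r$. For such $X'$ we have $a_{T_v}(X')\le r_{T_v}(X')$.

Apply Lemma 3 with $H=\lceil1/\ell\rceil=n^{o(1)}$. Its hypothesis holds because $(ns^{R/2-1})^{1/R}=n^{\kappa_R+o(1)}$. Since $\sum_v|T_v|\le Hn$ over divisions $v$, the probability that all $S_r$ are small and some vertex is bad is at most
$$\sum_v\|r_{T_v}\|_R^R\le(CH^2\rho)^R\,Hn\,s^{R/2-1}=n^{-R\varepsilon/2+o(1)}.$$

Suppose no vertex is bad. By construction, every defined value $F(x)$ refines the subtrees represented by all the $x_r$. Each vertex $v$ of $\mathcal T$ determines a piece $x_r(v)$ of $G_r$ representing $T_v/S_r'$, and the children of $v$ determine a split of that piece.

We claim that $F(x(v))=T_v$. By induction, $T_v$ is one of the candidates. Every other candidate refines all the $T_v/S_r'$, and hence all the $T_v/S_r$. Since $v$ is not bad, that candidate has strictly smaller $\operatorname{sym}$. This proves the claim, and the first division gives the theorem. ∎

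The proof allows division times to differ between replicates, provided the shape is the same. For $R=1$, it replaces the leading constant $20$ in [1, Corollary 5] by $1$, under (H).

## Lower Bounds from Repeated Sublineages

### Two Blocks

Let $4\ell\le w\le\frac12$. We use two four-leaf *blocks* whose first division is at height $w$ above the leaves:
$$A=((a,b),(c,d)),\qquad B=(((a,b),c),d).$$
In both, $(a,b)$ divides at height $w/2$. The remaining division is at height $w-\ell$. Block $A$ has two cherries (pairs of sibling leaves), and $B$ has one.

**Lemma 4** (proof in the appendix). *Start both blocks from the same state, with at most $k'$ unedited sites. The laws of their labelled leaves have overlap at least*

*i) $\frac12\exp(-k'(\lambda\ell+C\ell^2/w))$, where $C$ depends only on $\lambda$;*

*ii) $\frac12\exp(-Ck'\ell^2)$ if $w=\frac12$, where $C$ depends only on $\lambda$ and $(q_j)$.*

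We attach blocks at the leaves, called *slots*, of a complete binary *frame* with $2J$ levels and a stem. Each frame edge has length $(1-w)/(2J+1)$. Under (H) we take $w=\min(u,(\ln n)^{-1/2})$, so that $w\to0$ and $\ell/w\to0$. In Theorem 2 ii) we take $w=\frac12$. We always have $J=\Theta(\log n)$ and $4^{J+1}\le n$, so all edge lengths lie in $[\ell,u]$ for large $n$.

### Hiding a Block

A *gadget* consists of $2h$ consecutive frame levels at the bottom of the frame, together with their blocks. Put $N=2^h$. The $N^2$ slots form $N$ groups, one below each vertex at level $h$ of the gadget. All blocks of a gadget use the same four types for $a,b,c,d$.

In gadget $X_0$, every group contains one $B$ and $N-1$ copies of $A$. Gadget $Y_0$ is the same, except that one group contains only copies of $A$. Thus $Y_0$ has one more cherry.

Moving a $B$ within its group, or moving the exceptional group, gives an isomorphic tree with the same edge lengths. It therefore does not change the law of a replicate. We may choose these positions uniformly at random, afresh in each replicate and independently of the edits on the frame. We then reveal the state at every slot and which cells came from which slot. This can only help an estimator.

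**Lemma 5.** *Fix the slot states, and suppose the two block laws overlap by at least $\rho<1$ at every slot. The revealed laws of $X_0$ and $Y_0$ then have*

*i) overlap at least $N\rho(1-\rho)^{2N-2}$;*

*ii) total variation distance at most $(N\rho)^{-1/2}$.*

**Proof:** At each slot, write the two laws as $\rho M+(1-\rho)A'$ and $\rho M+(1-\rho)B'$. These component laws may depend on the slot.

For i), consider the following law. In one uniformly chosen group, a uniformly chosen slot uses $M$ and the others use $A'$. In each remaining group, a uniformly chosen slot uses $B'$ and the others use $A$.

Under $X_0$, this is the conditional law given that exactly one $B$ uses $M$ and all other slots in its group use $A'$. Under $Y_0$, it is the conditional law given that exactly one slot of the exceptional group uses $M$ and every $B$ uses $B'$. Both events have probability $N\rho(1-\rho)^{2N-2}$.

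For ii), we apply twice the standard second moment bound for sparse mixtures [12]. Suppose laws satisfy $Q_i\le P_i/\rho$. Replacing a uniformly chosen factor $P_i$ of $\bigotimes_{i\le N}P_i$ by $Q_i$ changes the product by at most $\frac12(N\rho)^{-1/2}$ in total variation. Indeed, the likelihood ratio is an average of $N$ independent variables with mean $1$ and variance at most $1/\rho$.

For group $i$, let $U_i$ be the law with only copies of $A$. Let $V_i$ and $\tilde U_i$ be the laws with one uniformly placed $B$ and $M$, respectively. The bound shows that $U_i$ and $\tilde U_i$ are within $\frac12(N\rho)^{-1/2}$. Also $\tilde U_i\le V_i/\rho$. So replacing a uniformly chosen factor of $\bigotimes_iV_i$ by $\tilde U_i$ changes it by at most the same amount. The triangle inequality gives ii). ∎

### The Barrier at $\gamma k^*/2$

For trees $X,Y$ with stems and equal heights, let $\Delta(X,Y)$ be the total variation distance between single replicates started from the unedited state. Define
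$$X^+=((X,X),(Y,Y)),\qquad Y^+=((X,Y),(X,Y)),$$
with all new edges, including a stem, of equal length. This rearrangement also appears in work on decks of binary trees [13, Lemma 3.5]. If $X$ and $Y$ have different shapes, so do $X^+$ and $Y^+$.

**Lemma 6.** $\Delta(X^+,Y^+)\le4\Delta(X,Y)^2$.

**Proof:** Multiply signed measures on multisets by convolution under multiset union. This product is commutative, and the $\ell^1$ norm is submultiplicative.

Let $X_\sigma$ be the law of a replicate of $X$ started from state $\sigma$. It is obtained from the unedited start by overwriting the sites edited in $\sigma$, and likewise for $Y$. Hence $\|X_\sigma-Y_\sigma\|_1\le2\Delta$, where $\Delta=\Delta(X,Y)$.

Given the state at the first division, the states $\sigma,\sigma'$ at the next two divisions are independent and identically distributed. The difference between the two laws is therefore
$$\mathbb E\big[X_\sigma^2Y_{\sigma'}^2-X_\sigma Y_\sigma X_{\sigma'}Y_{\sigma'}\big]=\tfrac12\,\mathbb E\big[(X_\sigma Y_{\sigma'}-X_{\sigma'}Y_\sigma)^2\big].$$
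The expression being squared equals $X_\sigma(Y_{\sigma'}-X_{\sigma'})+X_{\sigma'}(X_\sigma-Y_\sigma)$, which has norm at most $4\Delta$. So the difference has norm at most $8\Delta^2$, and total variation is half of this. ∎

**Theorem 2.** *Let $\gamma>0$. For large $n$, success with probability $0.9$ on every tree requires the following numbers of replicates.*

*i) Under (H), if $k\le\kappa k^*$ for a fixed $0<\kappa<\gamma/2$, then $R\ge\exp(n^c)$, where $c=c(\kappa,\gamma,\lambda)>0$.*

*ii) For a fixed state distribution, $u=1$ and $0<\varepsilon<\gamma/2$, there is $c>0$ such that $k\le c\ln n/\ell^2$ forces $R>\exp(n^{\gamma/2-\varepsilon})$.*

**Proof:** Take $J=\lfloor\log_4s\rfloor-1$, and write $J=h+j$. Give the gadgets $X_0,Y_0$ a stem, and apply the operation of Lemma 6 to them $j$ times. The resulting trees belong to our class and have different shapes.

If $\Delta(X_0,Y_0)\le\frac18$, their distance is at most $\frac14\,2^{-2^j}$. An estimator's success probabilities on the two trees sum to at most $1$ plus $R$ times this distance. So success requires $R\ge2^{2^j}$. It remains to choose $h$.

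For i), we may assume $k=\lfloor\kappa k^*\rfloor$. Choose $\delta>0$ with $\kappa e^{\lambda\delta}<\gamma(1-\delta)/2$, and take $j=\lfloor\delta J\rfloor$. The path from the top of a gadget's stem to any slot has length at least $(1-\delta)(1-w)$.

Since $k/\ln n\to\infty$, a Chernoff bound shows that, with probability $1-o(1)$, every slot has at most $(1+o(1))ke^{-\lambda(1-\delta)}$ unedited sites. Lemma 4 i) then allows $\rho=n^{-\kappa e^{\lambda\delta}-o(1)}$. Meanwhile $N=n^{\gamma(1-\delta)/2+o(1)}$, so $N\rho\to\infty$. By Lemma 5 ii), $\Delta(X_0,Y_0)\to0$. Finally, $2^j=n^{\gamma\delta/2+o(1)}$.

For ii), Lemma 4 ii) allows $\rho=\frac12n^{-Cc}$ for all slot states. Take the least $h$ with $2^h\rho\ge64$. Then $\Delta(X_0,Y_0)\le\frac18$ and $2^j=n^{\gamma/2-Cc+o(1)}$. Choose $c<\varepsilon/(2C)$. ∎

### A Fixed Number of Replicates

**Theorem 3.** *Assume (H). Fix $R$, and suppose $R=1$ or $\gamma<1$. If $k\le\kappa k^*$ for a fixed $\kappa<\kappa_R$, then every estimator has success probability $o(1)$ on some tree, even for finding the number of cherries.*

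**Proof:** We may increase $\kappa$ and $k$ so that $\gamma/2<\kappa<\kappa_R$ and $k=\lfloor\kappa k^*\rfloor$. Put $J=\lfloor\log_4n\rfloor-1$. Take $h=0$ if $R=1$, and $h=\min(J,\lfloor\log_4s\rfloor)$ otherwise.

Divide the bottom of the frame into $4^{J-h}$ gadgets, each with its own four types. Make each gadget $X_0$ or $Y_0$ by an independent fair coin, and use this tree in all replicates.

The slot states are independent of the coins. With probability $1-o(1)$, all slots in all replicates have at most $(1+o(1))ke^{-\lambda}$ unedited sites. Condition on such states. Lemma 4 i) allows $\rho=n^{-\kappa+o(1)}$, so $N\rho\to0$. By Lemma 5 i), the two laws of a gadget across all $R$ replicates overlap by at least $\pi=(N\rho/2)^R$.

Call a gadget *hidden* if its data are drawn from the common component of mass $\pi$. Gadgets are hidden independently of one another and of the coins. The expected number of hidden gadgets is
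$$4^{J-h}\pi=\begin{cases}n^{1-\kappa+o(1)},&R=1,\\ n^{1-\gamma+R(\gamma/2-\kappa)+o(1)},&R\ge2.\end{cases}$$
Both exponents are positive, because $\kappa<\kappa_R$.

Reveal which gadgets are hidden, and the coins of all the others. The hidden coins remain independent and fair. The number of cherries is therefore a known integer plus a symmetric binomial variable whose number of trials tends to infinity in probability. Every guess succeeds with probability $o(1)$. ∎

**Proof of Corollaries 1–3:** For fixed $R$, Theorem 1 gives the upper bound in Corollary 1. Theorem 3 gives the lower bound, except when $\gamma=1$ and $R\ge2$, where Theorem 2 i) applies. For growing $R$, use Theorem 2 i) and the fact that $k_R$ is nonincreasing in $R$.

The shapes in both lower bounds remain different when types are erased, which gives Corollary 2. Corollary 3 follows from Theorem 2 ii) and [1, Corollary 1]. The latter states that $O(\log n/\ell^2)$ sites suffice in one experiment when $\lambda$ and the state distribution are fixed. ∎

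## Unlimited Replicates and a Single Site

**Theorem 4.** *If $m\ge5$, the law of one replicate with $k=1$ determines the shape.*

The proof combines unique factorization, as used for tree polynomials in [14], with a known relation between singular points and sums of products [15].

**Proof:** For $d\ge2$ and $c\ne0$, the form $c\sum_{j=1}^mq_j\xi_j^d$ cannot equal $F_1F_2-F_3F_4$, where each $F_i$ is zero or a form of positive degree. Indeed, four such forms in $m\ge5$ variables have a common nonzero complex root. At that root the gradient of the second expression vanishes, but the gradient of the first does not.

For a vertex $v$, let
$$\Phi_v=\mathbb E\prod_{\text{leaves }x\text{ below }v}\xi_{\operatorname{type}(x),\operatorname{state}(x)},$$
with the site unedited at the top of the edge above $v$. Let $p_v\in(0,1)$ be the probability of no edit on that edge. If $v$ has children $a,b$, then
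$$\Phi_v=(1-p_v)\sum_{j=1}^mq_j\prod_x\xi_{\operatorname{type}(x),j}+p_v\Phi_a\Phi_b .$$
Substitute $\xi_{t,0}=0$ and $\xi_{t,j}=\xi_j$ for all types $t$. The first paragraph then shows that $\Phi_v$ cannot factor. For a leaf, $\Phi_v$ is linear and so is also irreducible.

Suppose $\Phi_v=\Phi_{v'}$. Then the two clades have the same multiset of types. If they are not leaves, the same substitution shows that $p_v=p_{v'}$, and hence $\Phi_a\Phi_b=\Phi_{a'}\Phi_{b'}$. Each factor is irreducible and equals $1$ at the all-ones vector. Unique factorization matches the children, and induction matches their shapes. ∎

**Proof of Corollary 4:** The multiset of types is observed, and it allows finitely many shapes. The laws belonging to each shape form a compact set. By Theorem 4 these sets are disjoint, so they are a positive distance apart. The shape whose set is closest to the empirical law is therefore correct with probability tending to $1$, uniformly, as $R\to\infty$. ∎

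## Discussion

Under (H), the requirement for $R\ge2$ has two parts. The part $(1-\gamma)k^*/R$ can be spread over replicates. The part $\gamma k^*/2$ must be built into every individual, unless the number of replicates is enormous. Finer cell types reduce this second part, so better annotation and more recording sites can be traded against each other.

The factor $\frac12$ has an informal explanation in binary division. Suppose a local rearrangement can be made at $N_1$ equivalent places and undone at $N_2$ equivalent places. A division above it cannot have identical subtrees both before and after the change, so $N_1N_2\le s$. One direction therefore offers at most $\sqrt s$ places to hide. Preferring the more symmetric tree exposes the estimator only to that direction. The gadgets of Lemma 5 have $N_1=N_2=N$.

Our results are asymptotic and worst-case. They assume an exactly repeated shape, correct cell types, and observation of every cell and site. We have not assessed the algorithm by simulation, and the lower bounds need not describe any particular organism. We also leave open the leading constant in Corollary 3, and how many replicates suffice below the barrier of Theorem 2.

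## Additional Proofs

### Proof of Lemma 1

For a binomial variable $Z$ with mean $\mu$, we use
$$\Pr[Z\le\mu/2]\le e^{-\mu/8},\qquad \Pr[Z\ge a]\le(e\mu/a)^a,\qquad \Pr[Z\le a]\le\eta^{-a}e^{-(1-\eta)\mu}\quad(0<\eta<1).$$

**Part i).** Fix a small $\eta>0$. Since $k/\ln n\to\infty$, with probability $1-o(1)$ every vertex has at least $(1-\eta)ke^{-\lambda}$ unedited sites.

Given such a state at the top of an edge, the number of edits on that edge is binomial with mean at least $(1-2\eta)\kappa\ln n$ for large $n$. It is less than $(2D+1)\tau$ with probability at most
$$n^{(2D+1)\theta\ln(1/\eta)-(1-\eta)(1-2\eta)\kappa}.$$
Choose $\eta$, and then $\theta$, so that this is at most $\rho$.

Reveal the edges from the top down. For each inner edge, consider the event that its upper end has at least $(1-\eta)ke^{-\lambda}$ unedited sites and the edge has fewer than $(2D+1)\tau$ edits. Given the past, this event has probability at most $\rho$. These events can therefore be coupled inside a $\rho$-random set $S$. There are $O_D(n)$ connected sets of $D$ edges, so $S$ is small except with probability $O_D(n\rho^D)=o(1)$.

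**A bound on shared edits.** We use the recursion of [1, Lemma 8]. Put $y_j=\lambda uq_j$. By (H), $y_j\le\lambda\sqrt{qu^2}\le\frac14$ for large $n$.

Given that site $i$ is unedited at $x$, we have $\Pr[(i,j)\in\hat g(x)]\le y_j$. This holds at leaves, and the inductive step gives $(y_j+y_j)^2\le y_j$. Consequently, for any ancestor $v$ of $x$,
$$\Pr[(i,j)\in\hat g(x)\mid i\text{ unedited at }v]\le\lambda(\operatorname{dist}(v,x)+u)q_j.\tag{3}$$

**Part ii).** A site contributing to $(\hat g(x)\cap\hat g(y))\setminus g(z)$ is unedited at $z$. Given this, the two sides below $z$ are independent. By (3), the size of this set is binomial with mean at most
$$k\lambda^2(K+1)^2u^2q=o(\ln n).$$
The probability that it reaches $\tau$ is smaller than every fixed power of $1/n$. A union bound over pairs proves ii), for any constant $K$.

**Part iii).** Since $K\ge2D$, the vertex $v$ is at distance at least $\alpha/2$ below $z$. We have $|\hat g(x)\cap\hat g(y)|=|g(v)|-Z_1+Z_2$, where
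$$Z_1=|g(v)\setminus\hat g(y)|,\qquad Z_2=|(\hat g(x)\cap\hat g(y))\setminus g(v)| .$$

A site contributes to $Z_1$ if it is unedited at a fixed leaf below $y$ and has a latent edit between $z$ and $v$. This has probability at least $e^{-\lambda}(1-e^{-\lambda\alpha/2})\ge c\alpha$, where $c=e^{-\lambda}(1-e^{-\lambda/2})$.

A site contributing to $Z_2$ is unedited at $v$, and hence at $z$. Apply (3) from $v$ to $x$ and from $z$ to $y$. The probability of contributing is at most $2(D+1)\lambda^2uq\alpha$. This is $o(\alpha)$, because $uq\le\sqrt{qu^2}\to0$.

Thus $Z_1>ck\alpha/2>Z_2$, except with probability $2e^{-ck\alpha/8}$. Since $k\alpha\ge Kk\ell\ge K\kappa\ln n$, taking $K\ge32/(c\kappa)$ makes this at most $2n^{-4}$. There are $O_D(n^2)$ choices of $x,y,v$. ∎

### Proof of Lemma 4

Sites already edited at the start give identical outputs in the two blocks, so we consider only the others.

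**Part i).** Each block has an edge of length $\ell$ leaving its first division. With probability at least $e^{-k'\lambda\ell}$, it carries no latent edit at any of these sites. Conditional on this, both blocks act as the tree $((a,b),c,d)$. The edges to $(a,b)$, $c$ and $d$ have lengths
$$(w/2,\ w-\ell,\ w-\ell)\ \text{ in }A,\qquad (w/2-\ell,\ w-\ell,\ w)\ \text{ in }B .$$
The other edges agree.

Only two latent edit probabilities per site differ, each by at most $\lambda\ell$. They are at least a constant multiple of $w$, and at most $1-e^{-\lambda}$. The divergence between Bernoulli laws with parameters $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. So the two conditional laws have divergence at most $Ck'\ell^2/w$. Apply the Bretagnolle–Huber inequality to them and multiply by $e^{-k'\lambda\ell}$.

**Part ii).** For $w=\frac12$, every pendant edge has length at least $\frac14$. Each of the $(m+1)^4$ patterns at a site therefore has probability at least a positive constant in both blocks. Coupling the latent edits as in part i) shows that the two pattern laws are within $O(\ell)$ in total variation. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is $O(\ell^2)$. Summing over sites and applying the Bretagnolle–Huber inequality completes the proof. ∎
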